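\documentclass[11pt,a4paper]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbW}{\mathbb{W}}
\newcommand{\bssigma}{{\boldsymbol{\sigma}}}
\newcommand{\bsb}{{\boldsymbol{b}}}
\newcommand{\fS}{\mathfrak{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
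\newcommand{\cX}{\mathcal{X}}
\newcommand{\dd}{\,\mathrm d}

\title{A short derivation of risk-averse optimal feedback control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feedback control of linear parabolic equations with random coefficients and a bounded control operator is considered for a tracking cost composed with the entropic risk measure. A short proof is given of the theorem of Guth and Kunisch that the quadratic approximations of this problem are solved by an affine Riccati feedback. The feedback is written down in terms of the inverse of the identity plus a Gramian, and its two differential equations are obtained by differentiating this inverse. No fixed point argument, Galerkin or Yosida approximation, or closed-loop evolution operator is needed. The affine term lies in the parabolic energy space up to the final time if and only if the forcing in its equation is square integrable in the dual norm. This condition is implicit in the original statement, and an example shows that it can fail. Local quadratic convergence of the resulting sequential quadratic programming method is also proved directly.
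\end{abstract}

\section{Introduction}
When the coefficients of a system are uncertain, a control with a small average cost may still perform badly for some realizations. Risk measures are a way of charging for such outcomes. They destroy the linear quadratic structure, however, on which the classical construction of feedback laws depends.

Guth and Kunisch~\cite{GK} recover this structure by successive second-order expansions. They study the minimization of
\begin{align}
\begin{split}\label{eq:J}
\mathcal J(u,y):={}&\frac12\int_0^T\Big(\cR_\theta\big(\|C(y(\cdot;t)-g(t))\|_H^2\big)+\|u(t)\|_U^2\Big)\dd t\\
&+\frac12\,\cR_\theta\big(\|P(y(\cdot;T)-g_T)\|_H^2\big)
\end{split}
\end{align}
over deterministic controls $u\in L^2(0,T;U)$, subject to
\begin{align}\label{eq:sys}
\dot y(\bssigma;t)=A(\bssigma)y(\bssigma;t)+Bu(t)+f(t),\qquad y(\bssigma;0)=y_0,\qquad \bssigma\in\fS .
\end{align}
Here $U$, $V$, and $H$ are real separable Hilbert spaces, and $V\hookrightarrow H\hookrightarrow V'$ is a Gelfand triple. The operators $A(\bssigma)\in\cL(V,V')$ are continuous in $\bssigma$ and satisfy the coercivity condition~\eqref{eq:coer}. The remaining data are $B\in\cL(U,H)$, $C,P\in\cL(H)$, $f\in L^2(0,T;V')$, $g\in\cC([0,T];H)$, and $y_0,g_T\in H$.

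\paragraph{Parameters and risk measure}
The set $\fS=[-1,1]^{\mathbb N}$ carries the product topology, in which it is compact, and the product of the uniform distributions, with expectation $\bbE$. For fixed $\theta>0$, the entropic risk of a bounded random variable $\chi$ is
\[
\cR_\theta(\chi):=\theta^{-1}\log\bbE\big[\mathrm e^{\theta\chi}\big].
\]

\paragraph{Results}
The main theorem of~\cite{GK}, Theorem~4.1 there, states that each quadratic approximation of~\eqref{eq:J}--\eqref{eq:sys} has a unique optimal control, which is continuous and satisfies
\[
u(t)=-B^*\big(\Pi(T-t)y(\cdot;t)+h(t)\big).
\]
The operator $\Pi$ solves a Riccati equation, and $h$ solves a linear backward equation. In~\cite{GK} this is obtained by adapting the linear quadratic theory of~\cite{BDDM,Lions}. Local quadratic convergence of the associated sequential quadratic programming (SQP) method is then deduced from~\cite{IK}.

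We prove both results, as Theorems~\ref{thm:main} and~\ref{thm:sqp}, without quoting anything from control theory or from the theory of SQP methods. From the theory of parabolic equations we use the two facts recalled in Section~\ref{sec:problem}. The assumption of~\cite{GK} that $C$ and $P$ are bounded below or zero is not needed.

One clause of the original theorem requires a correction. It places $h$ in the parabolic energy space on all of $(0,T)$. This presupposes that the term $\Pi(T-t)f(t)$ in the equation for $h$ is square integrable in the dual norm. We prove the clause whenever this necessary condition holds, in particular if $f\in L^2(0,T;H)$ or $P=0$, and Remark~\ref{rem:example} shows that the condition can fail. Everything else, including the equation for $h$ on each $(0,\tau)$ with $\tau<T$, is proved for all $f\in L^2(0,T;V')$.

\paragraph{Related work}
There are several established proofs of the linear quadratic feedback theorem. In~\cite{BDDM} the Riccati equation is solved locally by contraction and continued by an a priori bound. Optimality is then verified by an identity that is justified through approximation. In~\cite{CP} the solution is the limit of a monotone iteration. Lions~\cite{Lions} decouples a family of optimality systems and reaches the Riccati equation by Galerkin approximation. Nearest to ours is the variational method~\cite{CZ,LT}, see also~\cite{AB}. It solves the control problem explicitly on every interval $(s,T)$, shows that the optimal trajectories define an evolution operator, and derives the Riccati equation from the properties of that operator. Our formula for $\Pi$ is a form of the least squares expression for the optimal cost known from this method.

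Differentiating an inverse with respect to the endpoint of an interval is the idea of the Bellman--Krein formula~\cite{Bellman,Krein}, which was connected with matrix Riccati equations in~\cite{Kailath,Schumitzky}. The operator form in Lemma~\ref{lem:key}(i) appears, for covariance operators, in~\cite[Sect.~2.4]{AJ}, and a related inverse solves a Volterra control problem in~\cite{AJN}. Obtaining feedback by a causal splitting of the trajectory is an idea found in~\cite{PY,You}. We claim none of these ingredients as new. Our contribution is to combine them on one fixed space of observed trajectories. There the feedback formula, the Riccati equation, and the equation for $h$ each follow in a few lines from Lemma~\ref{lem:key}, and only one minimization problem is ever solved.

\subsection{Notation}
For a Hilbert space $E$ we abbreviate $E_T:=L^2(0,T;E)$. We set
\[
\cV:=L^2(\fS;V),\qquad \cH:=L^2(\fS;H),\qquad X:=\cC(\fS;H),\qquad \cX:=\cC([0,T];X),
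\]
and write $\|\cdot\|_\infty$ for the norm of $\cX$. The energy space $W(s,\tau)$ consists of all $z\in L^2(s,\tau;\cV)$ with $\dot z\in L^2(s,\tau;\cV')$, and $\cW:=W(0,T)$. Its analogue without parameters is $W_T(V,V')$. By $\cS$ we denote the set of strongly continuous functions on $[0,T]$ whose values are bounded, self-adjoint, nonnegative operators on $\cH$. Integrals of operators are taken in the strong sense. The argument $\bssigma$ is usually suppressed, and $c$ is a generic constant.

\section{Problem formulation}\label{sec:problem}
As in~\cite{GK}, the map $A:\fS\to\cL(V,V')$ is continuous, and there are $\rho\in\mathbb R$ and $\alpha>0$ with
\begin{align}\label{eq:coer}
-\langle A(\bssigma)v,v\rangle_{V',V}+\rho\|v\|_H^2\ge\alpha\|v\|_V^2\qquad\text{for all }v\in V,\ \bssigma\in\fS .
\end{align}
Then $(\cA v)(\bssigma):=A(\bssigma)v(\bssigma)$ defines an operator $\cA\in\cL(\cV,\cV')$ which satisfies the same inequality. Deterministic data are regarded as constant functions of $\bssigma$. In particular $B\in\cL(U,\cH)$, and $B^*$ means the adjoint of this operator.

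We use the following standard consequences of coercivity, see~\cite[Ch.~III, Sect.~1]{Lions} and~\cite[Sects.~3.6 and~5.5]{Tanabe}.
\begin{enumerate}[label=(F\arabic*)]
\item For $0\le s<\tau\le T$, $x\in\cH$, and $\varphi\in L^2(s,\tau;\cV')$, the problem $\dot z=\cA z+\varphi$, $z(s)=x$, has a unique solution in $W(s,\tau)\hookrightarrow\cC([s,\tau];\cH)$. Its norms in both spaces are at most $c(\|x\|_\cH+\|\varphi\|_{L^2(s,\tau;\cV')})$, with $c$ independent of $s$ and $\tau$.
\item The part of $\cA$ in $\cH$, with domain $D(\cA)$, generates a strongly continuous analytic semigroup $S$, and $\|S(t)\|_{\cL(\cH,\cV)}\le ct^{-1/2}$ for $0<t\le T$. If $\varphi\in L^2(s,\tau;\cH)$, the solution in (F1) is
\[
z(t)=S(t-s)x+\int_s^tS(t-t')\varphi(t')\dd t'.
\]
\end{enumerate}
Both facts also hold for $\cA^*$, whose semigroup is $S(t)^*$, and for each $A(\bssigma)$ on the triple $V\hookrightarrow H\hookrightarrow V'$.

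The next lemma corresponds to~\cite[Lem.~2.1]{GK}. We include its proof.
\begin{lemma}\label{lem:state}
The solution $y_u$ of~\eqref{eq:sys} depends affinely and continuously on $u\in U_T$, both in $\cX$ and in $\cW$. It solves $\dot y=\cA y+Bu+f$, $y(0)=y_0$.
\end{lemma}
\begin{proof}
By (F1), the map $z\mapsto(\dot z-A(\bssigma)z,z(0))$ is an isomorphism from $W_T(V,V')$ onto $V'_T\times H$. It is norm continuous in $\bssigma$, and hence so is its inverse. Since $\fS$ is compact, $u\mapsto y_u$ is a continuous affine map into $\cC(\fS;W_T(V,V'))$. This space embeds into $\cX$. Fubini's theorem gives its embedding into $\cW$ and the last assertion.
\end{proof}

We write $J(u):=\mathcal J(u,y_u)$ for the reduced cost.

\section{Quadratic approximation of the risk terms}\label{sec:quad}
Let $N\in\{C,P\}$. For $v\in X$ and $x\in\cH$ put
\begin{gather*}
\phi_N(v):=\tfrac12\cR_\theta(\|Nv\|_H^2),\qquad
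\omega:=\frac{\mathrm e^{\theta\|Nv\|_H^2}}{\bbE\big[\mathrm e^{\theta\|Nv\|_H^2}\big]},\qquad
G_N(v):=\omega N^*Nv,\\
\xi_x:=\langle Nv,Nx\rangle_H-\bbE\big[\omega\langle Nv,Nx\rangle_H\big].
\end{gather*}
The map $G_N:X\to X$ is composed of bounded linear and bilinear maps, the exponential of the Banach algebra $\cC(\fS;\mathbb R)$, and the reciprocal of a number that is at least one. It is therefore smooth, and its derivatives are bounded on bounded sets. In a direction $x\in X$, the chain rule gives $\phi_N'(v)x=\langle G_N(v),x\rangle_\cH$, and the derivative of $\omega$ is $2\theta\omega\xi_x$. Thus
\begin{align}\label{eq:Q}
G_N'(v)x=Q_N(v)x,\qquad\text{where}\quad Q_N(v)x:=\omega\big(N^*Nx+2\theta\xi_xN^*Nv\big).
\end{align}
The last formula defines $Q_N(v)\in\cL(\cH)$, with norm bounded for $v$ in bounded subsets of $X$. Since $\bbE[\omega\xi_x]=0$, we have
\begin{align}\label{eq:cov}
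\langle Q_N(v)x,x'\rangle_\cH=\bbE\big[\omega\langle Nx,Nx'\rangle_H\big]+2\theta\,\bbE\big[\omega\xi_x\xi_{x'}\big].
\end{align}
This is the weighted expectation plus weighted covariance of~\cite[Sect.~3.1]{GK}.

\paragraph{Existence and uniqueness}
By~\eqref{eq:cov}, $\phi_N$ is convex. Hence $J$ is continuous and strongly convex on $U_T$, and it has a unique minimizer $u_\star$. The corresponding state is denoted by $y_\star$.

\subsection{The approximation as a least squares problem}
Let $Z:=\cH\times L^2(\fS)$, and define $F_N(v)\in\cL(\cH,Z)$ and $e_N(v)\in Z$ by
\[
F_N(v)x:=\sqrt\omega\,\big(Nx,\sqrt{2\theta}\,\xi_x\big),\qquad e_N(v):=\sqrt\omega\,(Nv,0).
\]
Both are norm continuous in $v\in X$, and $F_N^*F_N=Q_N$, $F_N^*e_N=G_N$. Up to a constant, the second-order Taylor polynomial of $\phi_N$ at $v$, in the increment $x$, is therefore $\frac12\|F_N(v)x+e_N(v)\|_Z^2$.

Fix an expansion trajectory $\bar y\in\cX$. With $v(t):=\bar y(t)-g(t)$ and $v_T:=\bar y(T)-g_T$, set
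\begin{align*}
F(t)&:=F_C(v(t)),& b(t)&:=F(t)\bar y(t)-e_C(v(t)),\\
F_T&:=F_P(v_T),& b_T&:=F_T\bar y(T)-e_P(v_T).
\end{align*}
We collect running and terminal observations in the Hilbert space $Y:=Z_T\times Z$ by writing
\[
\cF y:=\big(F(\cdot)y(\cdot),F_Ty(T)\big),\qquad \bsb:=(b,b_T).
\]
Up to a constant, the second-order expansion of~\eqref{eq:J} about $\bar y$ is then
\begin{align}\label{eq:LQ}
J_{\rm quad}(u,y):=\tfrac12\|\cF y-\bsb\|_Y^2+\tfrac12\|u\|_{U_T}^2 .
\end{align}
Its quadratic and linear coefficients are
\[
Q(t):=F(t)^*F(t),\qquad Q_T:=F_T^*F_T,\qquad \gamma(t):=F(t)^*b(t),\qquad \gamma_T:=F_T^*b_T .
\]
In~\cite{GK} the operators $Q(t)$ and $Q_T$ are called $\cQ_{C,\omega}$ and $\cQ_{P,\omega}$. Since $\gamma(t)=Q(t)\bar y(t)-G_C(v(t))$, and likewise for $\gamma_T$, the targets used there satisfy $Q(t)\widetilde g(t)=\gamma(t)$ and $Q_T\widetilde g_T=\gamma_T$. Thus~\eqref{eq:LQ} differs from~\cite[Eqn.~(3.5)]{GK} by a constant.

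\section{Optimal feedback law for the linear quadratic problem}\label{sec:feedback}
We keep the time convention of~\cite{GK} and abbreviate $\Pi_t:=\Pi(T-t)$. The equations to be solved are
\begin{align}
-\tfrac{\mathrm d}{\mathrm dt}\Pi_t&=\Pi_t\cA+\cA^*\Pi_t-\Pi_tBB^*\Pi_t+Q(t),& \Pi_T&=Q_T,\label{eq:ric}\\
-\dot h(t)&=(\cA^*-\Pi_tBB^*)h(t)+\Pi_tf(t)-\gamma(t),& h(T)&=-\gamma_T.\label{eq:h}
\end{align}
As usual~\cite{BDDM}, $\Pi\in\cS$ is called a mild solution of~\eqref{eq:ric} if, for all $s\in[0,T]$,
\begin{align}\label{eq:mild}
\Pi_s=S(T-s)^*Q_TS(T-s)+\int_s^TS(t-s)^*\big(Q(t)-\Pi_tBB^*\Pi_t\big)S(t-s)\dd t .
\end{align}

\paragraph{Construction of the feedback}
For $s\in[0,T]$, let $O(s)\in\cL(\cH,Y)$ map a state to the observation of the free motion that starts from it at time $s$:
\[
O(s)x:=\cF\big(\mathbf 1_{[s,T]}S(\cdot-s)x\big).
\]
For $\eta=(\eta_1,\eta_2)\in Y$, its adjoint is
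\begin{align}\label{eq:adj}
O(s)^*\eta=\int_s^TS(t-s)^*F(t)^*\eta_1(t)\dd t+S(T-s)^*F_T^*\eta_2 .
\end{align}
Both $O$ and $O^*$ are uniformly bounded and, by dominated convergence, strongly continuous. By (F2) and Fubini's theorem, for $\varphi\in\cH_T$,
\begin{align}\label{eq:duhamel}
\cF z=\int_s^TO(t)\varphi(t)\dd t\qquad\text{if}\quad \dot z=\cA z+\mathbf 1_{(s,T)}\varphi,\quad z(0)=0 .
\end{align}
Let $w_s\in\cW$ solve $\dot w_s=\cA w_s+\mathbf 1_{(s,T)}f$, $w_s(0)=0$, and put $r(s):=\cF w_s-\bsb$. By (F1), $r$ belongs to $\cC([0,T];Y)$ and depends continuously, in this space, on $f\in V'_T$.

Next we introduce the operators
\[
\Gamma(s):=\int_s^TO(t)BB^*O(t)^*\dd t,\qquad \Psi(s):=(I+\Gamma(s))^{-1},\qquad M(s):=O(s)^*\Psi(s).
\]
The Gramian $\Gamma(s)$ is self-adjoint and nonnegative on $Y$. Hence $\Psi(s)$ exists for every $s\in[0,T]$, and $0\le\Psi(s)\le I$. We \emph{define}
\begin{align}\label{eq:def}
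\Pi_s:=O(s)^*\Psi(s)O(s),\qquad h(s):=O(s)^*\Psi(s)r(s).
\end{align}
Finally, let $Y_s$ be the subspace of observations supported before time $s$, that is, of all $\eta\in Y$ with $\eta_1=0$ a.e.\ on $(s,T)$ and $\eta_2=0$.

\begin{lemma}\label{lem:key}
The operators $\Psi$ and $M$ have the following properties.
\begin{enumerate}[label={\rm(\roman*)}]
\item $\Psi$ is Lipschitz continuous in norm and strongly continuously differentiable, with $\dot\Psi=M^*BB^*M$ and $\Psi(T)=I$.
\item $M(t)$ vanishes on $Y_t$, and $M(t)O(s)=\Pi_tS(t-s)$ for $0\le s\le t\le T$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The identity $\Psi(t)-\Psi(s)=\Psi(t)(\Gamma(s)-\Gamma(t))\Psi(s)$ gives the Lipschitz continuity. Dividing it by $t-s$ and letting $t\to s$ gives the derivative. Moreover, $\Gamma(T)=0$.

(ii) Let $\eta\in Y_t$. By~\eqref{eq:adj}, $O(t')^*\eta=0$ for all $t'\ge t$. Hence $\Gamma(t)\eta=0$, so that $\Psi(t)\eta=\eta$ and $M(t)\eta=O(t)^*\eta=0$. For the second assertion, apply this to $\eta=O(s)x-O(t)S(t-s)x$, which lies in $Y_t$ by the semigroup law.
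\end{proof}

In particular,~\eqref{eq:def} defines $\Pi\in\cS$ and $h\in\cC([0,T];\cH)$. We can now prove the main result.

\begin{theorem}\label{thm:main}
Under the assumptions of Section~\ref{sec:problem}, let $\bar y\in\cX$ and $f\in V'_T$, and let $\Pi$ and $h$ be given by~\eqref{eq:def}.
\begin{enumerate}[label={\rm(\alph*)}]
\item The functional $J_{\rm quad}$ has exactly one minimizer $(u,y)$ subject to~\eqref{eq:sys}. The control belongs to $\cC([0,T];U)$, and
\begin{align}\label{eq:fb}
u(t)=-B^*\big(\Pi(T-t)y(t)+h(t)\big)\qquad\text{for all }t\in[0,T].
\end{align}
\item $\Pi$ is the unique mild solution of~\eqref{eq:ric} in $\cS$. For $x,x'\in D(\cA)$, the function $t\mapsto\langle\Pi_tx,x'\rangle_\cH$ is continuously differentiable, and
\begin{align}\label{eq:weak}
-\tfrac{\mathrm d}{\mathrm dt}\langle\Pi_tx,x'\rangle_\cH
=\langle\Pi_t\cA x,x'\rangle_\cH+\langle\Pi_tx,\cA x'\rangle_\cH
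+\langle(Q(t)-\Pi_tBB^*\Pi_t)x,x'\rangle_\cH .
\end{align}
\item For $t<T$, the operator $\Pi_t$ extends to an element of $\cL(\cV',\cH)$. The function $h$ is the unique solution of~\eqref{eq:h} in $\cC([0,T];\cH)$ that belongs to $W(0,\tau)$ for every $\tau<T$.
\item We have $h\in\cW$ if and only if $t\mapsto\Pi_tf(t)$ belongs to $\cV'_T$. This is the case if $f\in H_T$ or if $P=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: the feedback formula.}
By~\eqref{eq:duhamel}, the affine map $u\mapsto\cF y_u-\bsb$ has the linear part $Lu=\int_0^TO(t)Bu(t)\dd t$. The quadratic functional $u\mapsto J_{\rm quad}(u,y_u)$ has the Hessian $I+L^*L\ge I$, and thus a unique minimizer $u$. With $y:=y_u$ and $\eta:=\cF y-\bsb$, the optimality condition $u=-L^*\eta$ reads
\begin{align}\label{eq:open}
u(t)=-B^*O(t)^*\eta .
\end{align}
Hence $u$ is continuous. On $[s,T]$ the state $y$ is the sum of the responses to $y(s)$, to $f$, and to $Bu$. Therefore
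\[
\eta-O(s)y(s)-r(s)-\int_s^TO(t)Bu(t)\dd t\in Y_s .
\]
By~\eqref{eq:open} the integral equals $-\Gamma(s)\eta$, so this element is $(I+\Gamma(s))\eta-O(s)y(s)-r(s)$. It is annihilated by $M(s)$, which means that
\[
O(s)^*\eta=\Pi_sy(s)+h(s).
\]
Inserting this into~\eqref{eq:open} proves (a).

\emph{Step 2: the Riccati equation.}
By Lemma~\ref{lem:key}(i), we have $\Psi(s)=I-\int_s^TM(t)^*BB^*M(t)\dd t$. Multiply by $O(s)^*$ on the left and by $O(s)$ on the right. Lemma~\ref{lem:key}(ii) yields
\[
\Pi_s=O(s)^*O(s)-\int_s^TS(t-s)^*\Pi_tBB^*\Pi_tS(t-s)\dd t,
\]
which is~\eqref{eq:mild}, by~\eqref{eq:adj}. For $x,x'\in D(\cA)$ the orbits $S(\cdot)x$ and $S(\cdot)x'$ are continuously differentiable. Testing~\eqref{eq:mild} with $x,x'$ and applying the Leibniz rule gives~\eqref{eq:weak}. Elements of $\cS$ are uniformly bounded, so the difference $\Delta$ of two mild solutions satisfies $\|\Delta_s\|\le c\int_s^T\|\Delta_t\|\dd t$. It vanishes by Gronwall's lemma. This proves (b).

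\emph{Step 3: the equation for $h$ when $f\in H_T$.}
In this case $r(s)=\int_s^TO(t)f(t)\dd t-\bsb$ by~\eqref{eq:duhamel}. Thus $\Psi r$ is absolutely continuous, and Lemma~\ref{lem:key}(i) gives
\[
\tfrac{\mathrm d}{\mathrm dt}(\Psi r)=M^*(BB^*h-f)\quad\text{a.e.},\qquad \Psi(T)r(T)=-\bsb .
\]
Integrate over $(s,T)$ and apply $O(s)^*$. By Lemma~\ref{lem:key}(ii), $O(s)^*M(t)^*=S(t-s)^*\Pi_t$. Using~\eqref{eq:adj} for $O(s)^*\bsb$, we obtain
\[
h(s)=-S(T-s)^*\gamma_T+\int_s^TS(t-s)^*\big(\Pi_tf(t)-\Pi_tBB^*h(t)-\gamma(t)\big)\dd t .
\]
By (F1) and (F2) for $\cA^*$, with time reversed, $h$ belongs to $\cW$ and solves~\eqref{eq:h}.

\emph{Step 4: general $f$.}
Applying the bound in (F2) to the factors $S(\cdot)^*$ in~\eqref{eq:mild}, we find
\begin{align}\label{eq:smooth}
\|\Pi_t\|_{\cL(\cH,\cV)}\le c\big(1+\|Q_T\|\,(T-t)^{-1/2}\big),\qquad t<T .
\end{align}
Since $\Pi_t$ is self-adjoint, it extends by duality to $\cL(\cV',\cH)$ with the same bound. Choose $f_n\in H_T$ with $f_n\to f$ in $V'_T$. By~\eqref{eq:def}, the corresponding functions $h_n$ converge to $h$ in $\cC([0,T];\cH)$. By~\eqref{eq:smooth}, $\Pi_tf_n(t)\to\Pi_tf(t)$ in $L^2(0,\tau;\cH)$ for every $\tau<T$. Step~3 and (F1), applied backward from $\tau$, show that $h_n\to h$ in $W(0,\tau)$ and that $h$ solves~\eqref{eq:h}.

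If $\delta$ is the difference of two solutions as in (c), then (F2) on $(s,\tau)$ and the limit $\tau\to T$ give $\delta(s)=-\int_s^TS(t-s)^*\Pi_tBB^*\delta(t)\dd t$. Hence $\delta=0$ by Gronwall's lemma, and (c) follows.

If $t\mapsto\Pi_tf(t)$ lies in $\cV'_T$, then (F1) bounds $\|h\|_{W(0,\tau)}$ independently of $\tau$, so $h\in\cW$. Conversely, if $h\in\cW$, then every other term of~\eqref{eq:h} lies in $\cV'_T$, and hence so does this one. The condition is evident for $f\in H_T$. For $P=0$ it follows from~\eqref{eq:smooth}, because then $Q_T=0$. This proves (d).
\end{proof}

\begin{remark}\label{rem:example}
The condition in (d) does not follow from the hypotheses of~\cite{GK}. Take $H=L^2(0,\pi)$, $V=H^1_0(0,\pi)$ with norm $\|\partial_xv\|_H$, and $A(\bssigma)=\partial_x^2$. Let $\psi_n$, $n\ge1$, be the orthonormal eigenfunctions, with eigenvalues $-n^2$. Let $B$ be arbitrary, $C=I$, and $\bar y=g=g_T=0$, and put
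\[
p:=\sum_{n\ge1}\frac{\psi_n}{n},\qquad
P:=\big(I+\langle p,\cdot\rangle_H\,p\big)^{1/2},\qquad
f(T-\tau):=\sum_{n\ge1}n\,\mathrm e^{-n^2\tau}\psi_n .
\]
Then $C$ and $P$ are bounded below, and $Q_T=P^2$. The function
\[
\kappa(\tau):=\|f(T-\tau)\|_{V'}^2=\sum_{n\ge1}\mathrm e^{-2n^2\tau}
\]
is of exact order $\tau^{-1/2}$ as $\tau\to0$, so $f\in V'_T$. Moreover, $f(t)\in H$ for $t<T$, so that $\Pi_tf(t)$ is defined without any extension. As in Step~4, the integral term in~\eqref{eq:mild} is uniformly bounded in $\cL(\cV',\cH)$. Its contribution to $\Pi_tf(t)$ therefore lies in $\cH_T$. The first term gives
\[
\big\langle S(\tau)^*Q_TS(\tau)f(T-\tau),\psi_1\big\rangle_\cH=\mathrm e^{-3\tau}+\mathrm e^{-\tau}\kappa(\tau),
\]
which is not square integrable near $\tau=0$. Hence $t\mapsto\Pi_tf(t)$ is not in $\cV'_T$, and~\eqref{eq:h} has no solution in $\cW$. Parts (a)--(c) still apply to this example.
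\end{remark}

\section{Convergence of the successive approximations}\label{sec:sqp}
The SQP method of~\cite{GK} starts from a trajectory $y^{(-1)}\in\cX$. For $k\ge0$, the pair $(u^{(k)},y^{(k)})$ is the minimizer in Theorem~\ref{thm:main} for $\bar y=y^{(k-1)}$. By Lemma~\ref{lem:state}, all iterates are well defined. We analyze them by the classical error estimate for Newton's method, carried out in the control variable.

Let $\cK:=\cH_T\times\cH$ and $\iota y:=(y,y(T))\in\cK$. Let $\cT\in\cL(U_T,\cK)$ be the linear part of $u\mapsto\iota y_u$. For $y\in\cX$ put
\[
\cG(y):=\big(G_C(y(\cdot)-g(\cdot)),\,G_P(y(T)-g_T)\big)\in\cK .
\]
Given $\bar y\in\cX$, let $(u_+,y_+)$ be the minimizer of~\eqref{eq:LQ}, and let $\cQ\in\cL(\cK)$ be the nonnegative operator which acts as $Q(\cdot)$ on the first component and as $Q_T$ on the second. By Section~\ref{sec:quad}, the derivatives of $\mathcal J$ and $J_{\rm quad}$ with respect to the state, at their respective minimizers, are represented by
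\[
\zeta_\star:=\cG(y_\star)\qquad\text{and}\qquad \zeta_+:=\cG(\bar y)+\cQ\,\iota(y_+-\bar y).
\]
The two optimality conditions are thus
\begin{align}\label{eq:opt}
u_\star+\cT^*\zeta_\star=0,\qquad u_++\cT^*\zeta_+=0 .
\end{align}

The convergence statement in~\cite{GK} includes the Lagrange multipliers. By (F1), $\cD y:=(\dot y-\cA y,y(0))$ is an isomorphism from $\cW$ onto $\cV'_T\times\cH$. Regarding $\iota$ as an element of $\cL(\cW,\cK)$, the multipliers of the constraint $\cD y=(Bu+f,y_0)$ are
\begin{align}\label{eq:mult}
q_\star=-(\cD^*)^{-1}\iota^*\zeta_\star,\qquad q_+=-(\cD^*)^{-1}\iota^*\zeta_+ .
\end{align}
We measure triples $z=(u,y,q)$ in $\bbW:=U_T\times\cW\times(\cV_T\times\cH)$.

\begin{theorem}\label{thm:sqp}
Under the assumptions of Section~\ref{sec:problem}, for every $R>0$ there is $K_R>0$ such that
\begin{align}\label{eq:step}
\|z_+-z_\star\|_\bbW\le K_R\|\bar y-y_\star\|_\infty^2
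\qquad\text{for all $\bar y\in\cX$ with }\|\bar y-y_\star\|_\infty\le R .
\end{align}
Moreover, there are $K,\varepsilon>0$ such that, if $\|z^{(0)}-z_\star\|_\bbW\le\varepsilon$, the SQP iterates converge to $z_\star$ and
\[
\|z^{(k+1)}-z_\star\|_\bbW\le K\|z^{(k)}-z_\star\|_\bbW^2\qquad\text{for all }k\ge0 .
\]
The condition on $z^{(0)}$ holds whenever $\|y^{(-1)}-y_\star\|_\infty$ is sufficiently small.
\end{theorem}
\begin{proof}
Consider the Taylor remainder $\varrho:=\cG(\bar y)+\cQ\,\iota(y_\star-\bar y)-\cG(y_\star)$. By~\eqref{eq:Q} and the boundedness of $G_N''$ and $Q_N$ on bounded subsets of $X$, there is a constant $c_R$ with
\[
\|\varrho\|_\cK\le c_R\|\bar y-y_\star\|_\infty^2,\qquad \|\cQ\|_{\cL(\cK)}\le c_R .
\]
We have $\zeta_+-\zeta_\star=\cQ\cT(u_+-u_\star)+\varrho$. Subtracting the equations in~\eqref{eq:opt} therefore gives
\[
(I+\cT^*\cQ\cT)(u_+-u_\star)=-\cT^*\varrho .
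\]
Since $\cQ\ge0$, it follows that $\|u_+-u_\star\|_{U_T}\le\|\cT\|\,\|\varrho\|_\cK$. Hence $\|\zeta_+-\zeta_\star\|_\cK\le(1+c_R\|\cT\|^2)\|\varrho\|_\cK$. Lemma~\ref{lem:state} and~\eqref{eq:mult} transfer these bounds to $y_+-y_\star$ and $q_+-q_\star$. This proves~\eqref{eq:step}.

For $k\ge0$ the iterates satisfy~\eqref{eq:sys}. By Lemma~\ref{lem:state} there is $c_0>0$ with $\|y^{(k)}-y_\star\|_\infty\le c_0\|z^{(k)}-z_\star\|_\bbW$. Take $K:=K_1c_0^2$ and $\varepsilon:=\min\{1/c_0,1/(2K)\}$. If $\|z^{(k)}-z_\star\|_\bbW\le\varepsilon$, then~\eqref{eq:step} with $R=1$ yields
\[
\|z^{(k+1)}-z_\star\|_\bbW\le K\|z^{(k)}-z_\star\|_\bbW^2\le\tfrac12\|z^{(k)}-z_\star\|_\bbW ,
\]
and induction proves the second assertion. The last one is~\eqref{eq:step} with $\bar y=y^{(-1)}$.
\end{proof}

\section{Conclusions and outlook}
The feedback law for the quadratic approximations of the risk-averse problem follows from two properties of $(I+\Gamma(s))^{-1}$: the formula for its derivative, and the fact that it leaves past observations unchanged. Existence on all of $[0,T]$, symmetry, and nonnegativity of the Riccati operator can be read off from its definition. The smoothing estimate for the semigroup enters only to treat forcing with values in $V'$, for which Theorem~\ref{thm:main}(d) gives the exact condition for regularity of $h$ up to the final time.

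Boundedness of $B$ is used to define and differentiate the Gramian. Whether a comparably short argument exists for boundary control is left open.

\end{document}
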